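# Precise Asymptotics for Gamma and Inverse Gaussian Mixed Models at the Edge of the Natural Parameter Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Gamma and Inverse Gaussian mixed models with the canonical link are well defined only if their Gaussian random effects are truncated. We obtain the joint limiting distribution of the maximum likelihood estimators in the truncated random intercept model. The dispersion parameter estimator keeps its generalized linear model limit, but estimators of null fixed effects can converge faster than the square root of the total sample size. With $m$ groups of size $n$, the Gamma rate is $m\sqrt n$ and the limit is a product of normal variables. The Inverse Gaussian family has a phase transition at $m\asymp n^2$. The rate changes there from $m^{3/4}n^{1/2}$ to $(mn)^{2/3}$, and the chi-squared limit of the likelihood ratio statistic gives way to a functional of $3/2$-stable variables.

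## 1 Introduction

We determine how the edge of the natural parameter space affects precise generalized linear mixed model asymptotics. Bhaskaran & Wand (2022), building on Jiang *et al.* (2022), give a joint asymptotic normality theorem for the Gaussian, Gamma and Inverse Gaussian families, with a Gaussian random effect added to the natural parameter. For the last two families the natural parameter is confined to a half-line, which a Gaussian random effect leaves with positive probability. The obvious repair is to condition the random effect on being admissible. Which parts of their theorem survive the repair?

The dispersion parameter result survives intact, and so does the result for generic values of the slopes. The result for slopes fails at null hypotheses such as that of no predictor effects. There, a vanishing fraction of the groups carries almost all of the information, and both the rate and the limit law change.

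Later refinements of the theory do not cover this situation. Maestrini *et al.* (2024) obtain second terms of the asymptotic variances for Gaussian random effects. Gao *et al.* (2026) prove asymptotic normality for non-Gaussian random intercepts and any relative growth of $m$ and $n$, but their Condition A3 keeps the linear predictors away from the edge.

The closest phenomena that we know of arise in other models. Normal limits with a stable random scale occur in regression with heavy-tailed predictors (Davis & Wu, 1997), and non-Gaussian stable limit experiments are studied by Janssen & Mason (1990). Battey *et al.* (2024) show that, for a mixture weight at its boundary, a stable positivity probability replaces the usual value $1/2$. The same probability appears in Section 4, although our true parameter is an interior point.

Section 2 sets out the model and Section 3 contains the main theorem. Section 4 treats confidence intervals and tests, and Section 5 lists the cases left open. Proofs are in the supplement.

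## 2 The Truncated Model and Maximum Likelihood Estimation

Let $\lambda>0$ be minus the natural parameter and $\phi>0$ the dispersion parameter. Both families have density functions
$$p(y;\lambda,\phi)=\exp\big[\{B(\lambda)-\lambda y+c(y)\}/\phi-d(\phi)-e(y)\big],\qquad y>0,$$
with mean $B'(\lambda)$ and variance $\phi\,q(\lambda)$, where $q\equiv-B''$ is proportional to $\lambda^{-\alpha}$. Table 1 gives the details.

| family | $B(\lambda)$ | $q(\lambda)$ | $\alpha$ | $c(y)$ | $d(\phi)$ | $e(y)$ |
|---|---|---|---|---|---|---|
| Gamma | $\log\lambda$ | $\lambda^{-2}$ | $2$ | $\log y$ | $\log\{\phi^{1/\phi}\Gamma(1/\phi)\}$ | $\log y$ |
| Inverse Gaussian | $(2\lambda)^{1/2}$ | $(2\lambda)^{-3/2}$ | $3/2$ | $-1/(2y)$ | $\frac12\log\phi$ | $\frac12\log(2\pi y^3)$ |

Table 1: *The two non-Gaussian reproductive families.*

The predictors $X_{ij}$, $1\le i\le m$, $1\le j\le n$, are independent copies of a vector $X$ whose support has known convex hull $K$. Put
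$$h(\beta)\equiv\max_{x\in K}\beta^Tx,\qquad \nu\equiv-\beta_0-h(\beta).$$
The model is
$$
\begin{aligned}
&Y_{ij}\mid X_{ij},U_i\ \text{ independent with density } p\big(\cdot\,;-(\beta_0+U_i+\beta^TX_{ij}),\phi\big),\\
&U_i\ \text{ independent } N(0,\sigma^2)\text{ variables conditioned on } U_i<\nu,
\end{aligned}\tag{1}
$$
with the $U_i$ independent of the predictors. The condition $U_i<\nu$ says exactly that the natural parameter is negative throughout $K$. The conditional log-likelihood is
$$\ell=\sum_{i=1}^m\log\int_{-\infty}^{\nu}\prod_{j=1}^n p\big(Y_{ij};-(\beta_0+u+\beta^TX_{ij}),\phi\big)\frac{e^{-u^2/(2\sigma^2)}}{\sqrt{2\pi}\,\sigma\,\Phi(\nu/\sigma)}\,du,$$
where $\Phi$ is the standard normal distribution function. Let $(\widehat\beta_0,\widehat\beta,\widehat\sigma^2,\widehat\phi)$ be any global maximizer of $\ell$ over a fixed compact parameter set having the true value in its interior. True values carry the superscript $0$.

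## 3 Main Result

Under the true parameter, $\lambda_{ij}=V_i+D(X_{ij})$, where
$$V_i\equiv\nu^0-U_i>0,\qquad D(x)\equiv h(\beta^0)-(\beta^0)^Tx\ge0 .$$
Let $f$ be the truncated normal density of $V_i$ and $f_0\equiv f(0+)>0$. Let $F\equiv\{x\in K:D(x)=0\}$ be the face of $K$ on which the mean response is largest. We use the following assumptions.

**(A1)** Both $m$ and $n$ diverge.

**(A2)** $K$ is a polytope with non-empty interior.

**(A3)** One of the following holds:

- (a) $F$ is a single point, or $E\{D(X)^{1-\alpha}\}<\infty$;
- (b) $F$ has dimension $r\ge1$, $p_F\equiv P(X\in F)>0$, and the law of $X$ given $X\in F$ is not concentrated on an affine subspace of lower dimension.

**(A4)** If (A3b) holds and the family is Inverse Gaussian, then $m/n^2\to0$ or $m/n^2\to\infty$.

Under (A3b), rotate the predictors so that $X=(X_F,X_S)$, where $X_F$ contains the $r$ coordinates parallel to $F$, and partition $\beta$ in the same way. Then $\beta_F^0=0$, and $\Sigma_F\equiv\operatorname{Cov}(X_F\mid X\in F)$ is positive definite. Under (A3a) put $X_S\equiv X$ and $\beta_S\equiv\beta$. With $\lambda\equiv V+D(X)$, define
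$$\bar x(V)\equiv\frac{E\{q(\lambda)X_S\mid V\}}{E\{q(\lambda)\mid V\}},\qquad
\Lambda_S\equiv\Big(E\big[q(\lambda)\{X_S-\bar x(V)\}\{X_S-\bar x(V)\}^T\big]\Big)^{-1}.$$
Let $I_U$ be the covariance matrix of $\big(U/\sigma^2,\,U^2/(2\sigma^4)\big)$ at the true parameter.

Two stable objects appear in the limits. The first is a positive variable $J$ with
$$E\,e^{-zJ}=\exp\{-\Gamma(1-1/\alpha)z^{1/\alpha}\},\qquad z\ge0.$$
The second is a $3/2$-stable random linear functional $\Xi$ on the affine functions $a:F\to\mathbb R$, determined by
$$E\,e^{\Xi(a)}=e^{\Psi(a)},\qquad \Psi(a)\equiv E\{a(X)^{3/2}\mid X\in F\},\qquad a\ge0\text{ on }F.$$
For $t\in\mathbb R^r$ put $a_t(x)\equiv\max_{x'\in F}t^Tx'_F-t^Tx_F$.

**Theorem 1.** *Suppose that (A1)–(A4) hold. Then*
$$
\begin{bmatrix}\sqrt m\begin{pmatrix}\widehat\beta_0-\beta_0^0\\ \widehat\sigma^2-(\sigma^2)^0\end{pmatrix}\\ \sqrt{mn}\,(\widehat\beta_S-\beta_S^0)\\ \sqrt{mn}\,(\widehat\phi-\phi^0)\end{bmatrix}
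\xrightarrow{\mathcal D}
N\left(0,\begin{bmatrix}I_U^{-1}&O&O\\O&\phi^0\Lambda_S&O\\O&O&\dfrac1{2d'(\phi^0)/\phi^0+d''(\phi^0)}\end{bmatrix}\right).\tag{2}
$$
*Under (A3b) we also have $\widehat\beta_F/\delta\xrightarrow{\mathcal D}T$, jointly with (2) and with $T$ independent of its limit, where $\delta$ and $T$ are as follows.*

*(i) For the Gamma family, and for the Inverse Gaussian family with $m/n^2\to0$,*
$$\delta=\left\{\frac{\phi^0}{p_F\,n\,q\big(1/(mf_0)\big)}\right\}^{1/2},\qquad T=(J\Sigma_F)^{-1/2}Z,$$
*where $Z\sim N(0,I_r)$ is independent of $J$.*

*(ii) For the Inverse Gaussian family with $m/n^2\to\infty$,*
$$\delta=\left(\frac{3\phi^0}{2^{3/2}p_Ff_0\,mn}\right)^{2/3},\qquad T=\operatorname*{argmax}_{t\in\mathbb R^r}\{\Xi(a_t)-\Psi(a_t)\},$$
*and the maximizer is almost surely unique.*

Section S.2 contains the proof. We make several remarks.

1. The dispersion block of (2) is the one found by Bhaskaran & Wand (2022). Thus $\widehat\phi$ stays asymptotically independent of the other estimators even when these are not asymptotically normal. The condition $n/m\to0$ is not needed.

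2. For the Gamma family, $J$ has the law of $\pi/(2Z_0^2)$ with $Z_0\sim N(0,1)$. Hence, for any relative growth of $m$ and $n$,
$$m\sqrt n\,\widehat\beta_F\xrightarrow{\mathcal D}\left(\frac{2\phi^0}{\pi p_Ff_0^2}\right)^{1/2}|Z_0|\,\Sigma_F^{-1/2}Z,$$
with $Z_0$ and $Z$ independent. For the Inverse Gaussian family the rates are $m^{3/4}n^{1/2}$ and $(mn)^{2/3}$, which agree at $m=n^2$.

3. Informally, group $i$ carries information of order $nV_i^{-\alpha}$ about $\beta_F$, and the smallest $V_i$ has order $1/m$. This explains (i). An Inverse Gaussian group cannot distinguish values of $V_i$ below $n^{-2}$ from zero, which causes the transition to (ii).

4. The rates are optimal. Lemma 2 in the supplement shows that alternatives with $\beta_F=\delta t$ are contiguous to the true model, so no estimator has error $o_P(\delta)$ under both.

5. Given (A2), assumption (A3) holds for every $\beta^0$ if $X$ has finite support. For general $X$, (A3b) holds at $\beta^0=0$, and (A3a) holds outside finitely many hyperplanes.

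6. All four Gamma simulation settings of Bhaskaran & Wand (2022) satisfy (A3a). In settings B–D the face $F$ is a vertex of the unit cube, and in setting A we have $P\{D(X)\le z\}=O(z^2)$. Their own moment assumption fails for these designs even after truncation, since $E\{q(\lambda)^4\}=\infty$.

7. Integration by parts gives $\operatorname{Cov}(U,U^2)=-(\sigma^2)^0f_0E(V^2)\ne0$. Truncation therefore removes the asymptotic independence of $\widehat\beta_0$ and $\widehat\sigma^2$. Gao *et al.* (2026) find a similar effect for skewed random intercepts.

## 4 Confidence Intervals and Tests

By (2), the interval
$$\widehat\phi\pm z\big[\{2d'(\widehat\phi)/\widehat\phi+d''(\widehat\phi)\}mn\big]^{-1/2}$$
of Bhaskaran & Wand (2022) has limiting coverage $2\Phi(z)-1$ in every case of Theorem 1. Tests of fixed effects need more care. Let $\mathrm{LR}$ be twice the log-likelihood ratio for the hypothesis $\beta_F=0$, with all other parameters estimated.

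**Theorem 2.** *In case (i) of Theorem 1, $\mathrm{LR}\xrightarrow{\mathcal D}\chi^2_r$. In case (ii),*
$$\mathrm{LR}\xrightarrow{\mathcal D}2\max_t\{\Xi(a_t)-\Psi(a_t)\}.$$

The second limit is explicit when $X$ takes exactly $r+1$ values in $F$, as for a factor with $r+1$ levels and no effect. Let these values have conditional probabilities $p_0,\dots,p_r$, and let $a_0,\dots,a_r$ be the corresponding values of $a$. Then
$$\Xi(a)-\Psi(a)=\sum_{k=0}^r\big(z_kS_k-z_k^{3/2}\big),\qquad z_k\equiv p_k^{2/3}a_k,$$
where the $S_k$ are independent with $Ee^{zS_k}=\exp(z^{3/2})$ for $z\ge0$. The functions $a_t$ correspond to the vectors $z$ with $\min_kz_k=0$. Writing $S^+\equiv\max(S,0)$, we have $\max_{z\ge0}(zS-z^{3/2})=4(S^+)^3/27$. Therefore
$$\mathrm{LR}\xrightarrow{\mathcal D}\frac8{27}\Big\{\sum_{k=0}^r(S_k^+)^3-\min_k(S_k^+)^3\Big\}.\tag{3}$$

This law involves neither the model parameters nor the allocation probabilities, so it supplies critical values. A strictly stable variable with index $\alpha\in(1,2)$ and no positive jumps is positive with probability $1/\alpha$ (Zolotarev, 1986). Hence both (3) and $T$ have an atom of mass $3^{-(r+1)}$ at zero. For a comparison of two treatments the limit is $\frac8{27}\max(S_0,S_1,0)^3$, and the atom has mass $1/9$.

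## 5 Cases Not Covered

We have not treated random slopes, unequal group sizes, or the critical Inverse Gaussian case $m\asymp n^2$. Assumption (A3) also omits some faces, notably those of positive dimension with $P(X\in F)=0$ and $E\{D(X)^{1-\alpha}\}=\infty$.

The non-standard limits come from groups near the edge, so they should not be expected to describe samples with no such groups. In the simulations of Bhaskaran & Wand (2022), the truncation point is at least $3.6$ standard deviations from the centre of the random effects distribution.

## References

Battey, H., McCullagh, P. & Xiang, D. (2024). Non-standard boundary behaviour in two-component mixture models. arXiv:2407.20162.

Bhaskaran, A. & Wand, M.P. (2022). Dispersion parameter extension of precise generalized linear mixed model asymptotics. arXiv:2208.05301.

Davis, R.A. & Wu, W. (1997). M-estimation for linear regression with infinite variance. *Probability and Mathematical Statistics*, **17**, 1–20.

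Gao, Z., Mo, H. & Lyu, Z. (2026). Asymptotic theory for restricted maximum likelihood estimators in generalized linear mixed models. arXiv:2609.13862.

Janssen, A. & Mason, D.M. (1990). *Non-Standard Rank Tests.* New York: Springer.

Jiang, J., Wand, M.P. & Bhaskaran, A. (2022). Usable and precise asymptotics for generalized linear mixed model analysis and design. *Journal of the Royal Statistical Society, Series B*, **84**, 55–82.

Maestrini, L., Bhaskaran, A. & Wand, M.P. (2024). Second term improvement to generalized linear mixed model asymptotics. *Biometrika*, **111**, 1077–1084.

Zolotarev, V.M. (1986). *One-Dimensional Stable Distributions.* Providence: American Mathematical Society.

---

# Supplement

## S.1 Introduction

The proof avoids Laplace expansion, which is not uniformly valid near the edge. We first find coordinates in which the log-likelihood is concave, using the method of Brascamp & Lieb (1976). Concavity reduces the problem to finitely many local alternatives at a time, as in Hjort & Pollard (1993). For these we compute a likelihood ratio with the random effects observed, and show that hiding them loses nothing asymptotically. That last idea is due to Le Cam & Yang (1988).

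## S.2 Proof of Theorems 1 and 2

### S.2.1 Notation and Preliminaries

Put $N\equiv mn$, $\psi\equiv1/\phi$ and $k(\psi)\equiv d(1/\psi)$, so that $k''>0$. The letter $C$ denotes a positive constant whose value may change. We measure the predictors from a point of $F$, which does not affect $V$, $D$ or $\nu$. Note that
$$\text{in case (i): }\ (m\delta)^2\asymp m^{2-\alpha}/n\to0;\qquad\text{in case (ii): }\ N\delta^{3/2}\asymp1,\quad n\delta^{1/2}\to0 .$$

We have
$$E(\|X_S\|^2\lambda^{-\alpha})<\infty.\tag{S.1}$$
If $E\{D(X)^{1-\alpha}\}<\infty$, then $E(\lambda^{-\alpha})<\infty$ because $f$ is bounded. In the other cases $x_S=0$ on $F$. Then $\|x_S\|\le CD(x)$ at the vertices of $K$, and by convexity on all of $K$, which gives (S.1). So $\Lambda_S^{-1}$ is finite, and it is positive definite by (A2).

To construct $\Xi$, take a Poisson process of points $(z,x)$ with intensity $\{3/(4\sqrt\pi)\}z^{-5/2}dz\,P(X\in dx\mid X\in F)$, $z>0$. Let $-\Xi(a)$ be the compensated sum of the $z\,a(x)$. Its characteristic function has modulus $\exp[-CE\{|a(X)|^{3/2}\mid X\in F\}]$. This is integrable in $a$ by (A3b), so $\Xi$ has a density.

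Since $\Psi(a)\ge\|a\|^{3/2}/C$, the maximum of $\Xi(a_t)-\Psi(a_t)$ is attained. It is a finite convex function of $\Xi$, and every maximizing $a_t$ is a subgradient. Convex functions are differentiable almost everywhere, so the maximizer is almost surely unique.

### S.2.2 Curvature of the Log-Likelihood

Put $W_i\equiv\psi(\nu-U_i)$ and $G(x)\equiv\psi\{h(\beta)-\beta^Tx\}$. The density of $W_i$ on $(0,\infty)$ is $\exp\{\gamma^T\tau(w)-A(\gamma)\}$, where
$$\tau(w)\equiv(w,w^2)^T,\qquad\gamma\equiv\big(\nu/(\psi\sigma^2),\,-1/(2\psi^2\sigma^2)\big)^T.$$
We use $\xi\equiv(\psi,G)$ and $\gamma$ as parameters.

Every affine $G\ge0$ on $K$ defines a probability model through $\lambda_{ij}=\{W_i+G(X_{ij})\}/\psi$, and (1) is the submodel with $\min_KG=0$. Take
$$\mathcal X\equiv\{\xi:\ C_0^{-1}\le\psi\le C_0,\ 0\le G\le C_0\text{ on }K\}$$
and a compact convex set $\mathcal G\subset\{\gamma_2<0\}$, large enough that $\mathcal X\times\mathcal G$ contains the parameter set. Define the seminorm $|\xi|_*^2\equiv\psi^2+\|\nabla G\|^2$. As $h$ is Lipschitz, $\|\xi-\xi^0\|\le C|\xi-\xi^0|_*$ in model (1). Finally, put
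$$Z_3\equiv m^{-1/2}\sum_i\{\tau(W_i)-A'(\gamma^0)\},\qquad\widetilde\gamma\equiv\sqrt m(\gamma-\gamma^0).$$

**Lemma 1.** *(a) For some $C$, with probability tending to one, $\ell(\xi,\gamma^0)+N|\xi|_*^2/C$ is concave on $\mathcal X$.*

*(b) Uniformly on $\mathcal X\times\mathcal G$,*
$$
\begin{aligned}
\ell(\xi,\gamma)-\ell(\xi,\gamma^0)={}&\widetilde\gamma^TZ_3-m\{A(\gamma)-A(\gamma^0)-A'(\gamma^0)^T(\gamma-\gamma^0)\}\\
&+o_P(1)\,\|\widetilde\gamma\|\big(1+\|\widetilde\gamma\|+\sqrt N\|\xi-\xi^0\|\big).
\end{aligned}
$$

*Proof.* By dominated convergence $\ell$ is continuous, so it suffices to bound derivatives where $G>0$ on $K$. Up to a constant, group $i$ contributes $\ell_i=\log\int_0^\infty e^{-H}dw-A(\gamma)$, where
$$H\equiv\sum_j\big[\psi\{\lambda_jY_{ij}-B(\lambda_j)-c(Y_{ij})\}+k(\psi)\big]-\gamma^T\tau(w),\qquad\lambda_j\equiv\frac{w+G(X_{ij})}\psi.$$
The second derivative of $H$ in the direction $(\dot w,\dot\psi,\dot G)$ is
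$$\psi^{-1}\sum_jq(\lambda_j)\{\dot w+\dot G(X_{ij})-\lambda_j\dot\psi\}^2+nk''(\psi)\dot\psi^2-2\gamma_2\dot w^2,\tag{S.2}$$
and $q(\lambda_j)\ge(1+w)^{-2}/C$.

Let $\langle\cdot\rangle$, $\operatorname{var}$ and $\operatorname{cov}$ refer to the density in $w$ proportional to $e^{-H}$, and let subscripts on $H$ denote derivatives. Since $H_{ww}>0$, the Brascamp–Lieb inequality states that
$$\operatorname{var}(g)\le\langle g'^{\,2}/H_{ww}\rangle\tag{S.3}$$
for smooth functions $g$.

*Moments.* Put $\omega_i\equiv1+\bar Y_i^{-2}$, where $\bar Y_i$ is the group mean. For $w\ge C\omega_i$ we have $B'(\lambda_j)\le\bar Y_i$ for all $j$, and $H_w\ge1$. Hence $\langle(1+w)^l\rangle\le C_l\,\omega_i^l$ for each $l\ge1$. By the reproductive property, $\bar Y_i$ given $V_i$ is stochastically larger than a variable with density $p(\cdot\,;V_i+\max_KD,\phi^0/n)$. Any fixed negative moment of that variable is bounded by a polynomial in $V_i$ once $n$ is large. Thus $E\omega_i^l=O(1)$.

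*Part (a).* In a direction $\dot\xi$, (S.3) gives
$$-\partial_\xi^2\ell_i=\langle H_{\xi\xi}\rangle-\operatorname{var}(H_\xi)\ge\langle H_{\xi\xi}-H_{\xi w}^2/H_{ww}\rangle.$$
The last integrand is the minimum of (S.2) over $\dot w$. The expression in braces in (S.2) is affine in $X_{ij}$, with slope $\nabla\dot G-\dot\psi\nabla G/\psi$. Let $\mu_i$ be the smallest eigenvalue of the sample covariance matrix of the predictors in group $i$. By Jensen's inequality,
$$-\partial^2_\xi\ell_i\ge n\,\omega_i^{-2}\min(1,\mu_i)\,|\dot\xi|_*^2/C.$$
The variables $\omega_i^{-2}\min(1,\mu_i)$ are independent, identically distributed and bounded, and they have a positive limit in distribution as $n\to\infty$. Summing over $i$ proves (a).

*Part (b).* By (S.3), $\operatorname{var}(\tau_l)\le C\omega_i^4/n$ for $l=1,2$. Consequently
$$\partial_\gamma^2\ell=-mA''(\gamma)+O_P(m/n),\qquad m^{-1/2}\partial_\gamma\ell(\xi^0,\gamma^0)=Z_3+O_P(n^{-1/2}).$$
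The second statement uses the fact that, at the true parameter, the differences $\langle\tau\rangle-\tau(W_i)$ are independent and centred.

It remains to bound $\partial_\gamma\partial_\xi\ell_i=-\operatorname{cov}(\tau,H_\xi)$. In the $\psi$ direction,
$$H_{w\psi}^2/H_{ww}\le\psi^{-1}\sum_jq(\lambda_j)\lambda_j^2\le Cn(1+w),$$
so (S.3) and the Cauchy–Schwarz inequality bound the covariance by $C\omega_i^{5/2}$.

In a direction $\dot G$ with $\max_K|\dot G|\le1$, the functions $\tau_l$ and $H_w\pm H_G$ increase in $w$, and so are non-negatively correlated. Following Menz & Otto (2013), integrate by parts to obtain
$$|\operatorname{cov}(\tau_l,H_G)|\le\operatorname{cov}(\tau_l,H_w)\le\langle\tau_l'\rangle\le C\omega_i.$$
The boundary term at $w=0$ is non-positive because $\tau_l(0)\le\langle\tau_l\rangle$. Hence $\partial_\gamma\partial_\xi\ell=O_P(m)$ uniformly, and Taylor's theorem gives (b). ∎

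### S.2.3 Limits of Local Likelihood Ratios

Under (A3a), put $\delta\equiv N^{-1/2}$ if $E\{D(X)^{1-\alpha}\}<\infty$, and $\delta\equiv N^{-1}$ otherwise. The local parameter is $u=(\rho,s,a)$, where $a(x)=a(0)-t^Tx_F$ and $t$ is absent under (A3a). Define the affine bijection $u\mapsto\xi(u)$ by
$$\psi=\psi^0+\rho/\sqrt N,\qquad G(x)=\psi D(x)+\psi^0\{\delta a(x)-s^Tx_S/\sqrt N\},$$
and the polyhedral cone
$$\mathcal C\equiv\{u:\ a(x)-s^Tx_S\ge0\text{ for all }x\in F\}.$$

In every case $G=\psi^0\delta(a-s^Tx_S)$ on $F$. When $\xi(u)$ is near $\xi^0$, $G$ is positive at the vertices of $K$ outside $F$. For such $u$, therefore, $G\ge0$ on $K$ exactly when $u\in\mathcal C$, and $\xi(u)$ lies in model (1) exactly when $u\in\partial\mathcal C$. In the latter event, with $\kappa\equiv\psi^0/\psi$,
$$\beta_F=\kappa\delta t,\qquad\beta_S-\beta_S^0=\kappa s/\sqrt N,\tag{S.4}$$
and $a=a_t$ under (A3b).

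Put $L_N(u)\equiv\ell(\xi(u),\gamma^0)-\ell(\xi^0,\gamma^0)$ and
$$L(u)\equiv\rho Z_\psi-\tfrac12k''(\psi^0)\rho^2+s^TZ_S-\tfrac12\psi^0s^T\Lambda_S^{-1}s+M(a),$$
where
$$M(a)\equiv\begin{cases}0&\text{under (A3a)},\\ t^T(J\Sigma_F)^{1/2}Z-\frac12J\,t^T\Sigma_Ft&\text{in case (i)},\\ \Xi(a)-\Psi(a)&\text{in case (ii)}.\end{cases}$$
Here $Z_\psi\sim N(0,k''(\psi^0))$ and $Z_S\sim N(0,\psi^0\Lambda_S^{-1})$. Also let $Z_\gamma\sim N(0,A''(\gamma^0))$, with $Z_\psi$, $Z_S$, $Z_\gamma$ and $M$ independent.

**Lemma 2.** *The finite-dimensional distributions of $(L_N,Z_3)$, with $u\in\mathcal C$, converge to those of $(L,Z_\gamma)$.*

The next four subsubsections prove this lemma. Write $g(x)\equiv-s^Tx_S$. If $E\{D(X)^{1-\alpha}\}<\infty$, add the constant $a$ to $g$ and then set $a=0$. In all cases $E\{g(X)^2\lambda^{-\alpha}\}<\infty$, by Section S.2.1.

#### S.2.3.1 A Simpler Alternative

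Fix a small $\varepsilon>0$ and a smooth $\chi:(0,\infty)\to[0,1]$ that equals one on $[\varepsilon,1/\varepsilon]$ and vanishes outside $[\varepsilon/2,2/\varepsilon]$. Put
$$\bar g(v)\equiv E\{g(X)q(v+D(X))\}\big/E\{q(v+D(X))\}.$$
Define a constant $\bar a$ and an interval $I$ as follows.

| | (A3a) | case (i) | case (ii) |
|---|---|---|---|
| $\bar a$ | $a$ | $E\{a(X)\mid X\in F\}$ | $0$ |
| $I$ | $\emptyset$ | $[\varepsilon/m,\,1/(\varepsilon m)]$ | $(0,m^{-3/5}]$ |

Let $P$ be the true law of the complete data $(V_i,X_{ij},Y_{ij})$. Let $Q$ have the same law for the $V_i$ and $X_{ij}$, with responses drawn from $p(\cdot\,;\lambda+\kappa\zeta,1/\psi)$, where
$$\zeta\equiv\chi(V)\{g(X)-\bar g(V)\}/\sqrt N+\delta\{a(X)-\bar a\}1(X\in F,\,V\in I).$$
For large $m$ we have $\lambda+\kappa\zeta\ge\lambda/2$, and $\chi$ vanishes on $I$. Write $Q^{\rm obs}$ for the law of the observed data under $Q$, and $P_u^{\rm obs}$ for their law under $(\xi(u),\gamma^0)$. We claim that
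$$\lim_{\varepsilon\to0}\limsup_{m,n}\|P_u^{\rm obs}-Q^{\rm obs}\|_{\rm TV}=0.\tag{S.5}$$

The law $P^{\rm obs}_u$ arises by drawing $V_i$ from $f$ and using $\kappa V_i+D+\kappa(\delta a+g/\sqrt N)$ in place of $\lambda$. Replace $\kappa V_i$ in this expression by
$$\big|V_i-\kappa\chi(V_i)\bar g(V_i)/\sqrt N-\kappa\delta\bar a\big|.$$
This changes the observed law by $o(1)$ in total variation. Indeed, $v\mapsto\kappa v$ and $v\mapsto v-\kappa\chi(v)\bar g(v)/\sqrt N$ are diffeomorphisms of $(0,\infty)$ that move $f$ by squared Hellinger distance $O(1/N)=o(1/m)$. The further shift and reflection cost $O(\delta)$ per group in total variation, and $m\delta\to0$ whenever $\bar a\neq0$.

Outside an event of probability at most $C\varepsilon$, all $V_i$ exceed $\varepsilon/m$. The absolute value is then inactive for large $m$, and the new parameter differs from $\lambda+\kappa\zeta$ by
$$\kappa(1-\chi)g/\sqrt N+\kappa\delta(a-\bar a)1(X\notin F\text{ or }V\notin I).$$

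The Hellinger affinity of $p(\cdot\,;\lambda,1/\psi)$ and $p(\cdot\,;\lambda',1/\psi)$ is
$$\exp\big[-\psi\{B(\tfrac12\lambda+\tfrac12\lambda')-\tfrac12B(\lambda)-\tfrac12B(\lambda')\}\big].$$
Their squared Hellinger distance is thus at most $C(\lambda-\lambda')^2/\max(\lambda,\lambda')^\alpha$. This follows from Taylor's theorem if $\lambda/\lambda'\in[\frac12,2]$. Otherwise it follows from the bound $2$ for the Gamma family and the bound $C\max(\lambda,\lambda')^{1/2}$ for the Inverse Gaussian family.

The function $z\mapsto z^2/(\lambda+z)^\alpha$ increases, and grows by at most a factor of four when $z$ is doubled. So the two parts of the difference can be treated separately. After integrating out $V>\varepsilon/m$, the expected sum of the $N$ squared distances is at most
$$CE\{(1-\chi)^2g^2\lambda^{-\alpha}\}+CN\delta^2(\sup I)^{1-\alpha}+CN\delta^2E\{(D+\delta+\varepsilon/m)^{1-\alpha};D>0\}.$$
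Here $C$ is free of $\varepsilon$, and the last two terms are absent under (A3a).

The first term vanishes as $\varepsilon\to0$. In case (i) the other two are at most $C\varepsilon^{\alpha-1}$ and $CE\{(mD+\varepsilon)^{1-\alpha};D>0\}$. In case (ii) they are at most $Cm^{-1/30}$ and $CE\{(1+D/\delta)^{-1/2};D>0\}$. Both expectations tend to zero for fixed $\varepsilon$, by dominated convergence. This proves (S.5).

#### S.2.3.2 The Complete-Data Likelihood Ratio

Put $R_{ij}\equiv B(\lambda_{ij})-\lambda_{ij}Y_{ij}+c(Y_{ij})$. Then
$$\log\frac{dQ}{dP}=\sum_{i,j}\big[(\psi-\psi^0)R_{ij}-k(\psi)+k(\psi^0)\big]+\psi\sum_{i,j}\big\{B(\lambda_{ij}+\kappa\zeta_{ij})-B(\lambda_{ij})-\kappa\zeta_{ij}Y_{ij}\big\}.$$
Let $M_N(a)$ be the part of the second term with $V_i\in I$. Taylor expansion of the rest gives
$$\log\frac{dQ}{dP}=\rho Z_1-\tfrac12k''(\psi^0)\rho^2+Z_2-\tfrac12\operatorname{Var}(Z_2)+M_N(a)+o_P(1),\tag{S.6}$$
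where
$$Z_1\equiv\frac1{\sqrt N}\sum_{i,j}\{R_{ij}-k'(\psi^0)\},\qquad
Z_2\equiv\frac{\psi^0}{\sqrt N}\sum_{i,j}\chi(V_i)\{g(X_{ij})-\bar g(V_i)\}\{B'(\lambda_{ij})-Y_{ij}\}.$$
The variance of $Z_2$ is $\psi^0E\{\chi^2(g-\bar g)^2q(\lambda)\}$, which tends to $\psi^0s^T\Lambda_S^{-1}s$ as $\varepsilon\to0$.

Given $\lambda$, the cumulant generating function of $R$ is $k(\psi^0+z)-k(\psi^0)$, which is free of $\lambda$. Differentiating $E(R\mid\lambda)=k'(\psi^0)$ in $\lambda$ shows that $\operatorname{Cov}(R,Y\mid\lambda)=0$. Thus $Z_1$, $Z_2$ and $Z_3$ are uncorrelated. Each is $m^{-1/2}$ times a sum of independent group terms with bounded fourth moments, so they have independent normal limits.

They are also asymptotically independent of $M_N$, which involves only the $O_P(m^{2/5})$ groups with $V_i\le m^{-3/5}$. To see this, replace those groups by fresh copies conditioned on $V>m^{-3/5}$. The resulting version of $(Z_1,Z_2,Z_3)$ is independent of $M_N$ and differs from the original by $O_P(m^{-1/10})$.

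*The limit of $M_N$ in case (i).* Since $\delta/V_i\to0$ uniformly on $I$, Taylor expansion and the definition of $\delta$ give
$$M_N(a)=\sum_{V_i\in I}\big\{(mf_0V_i)^{-\alpha/2}\,t^TZ_{Fi}-\tfrac12(mf_0V_i)^{-\alpha}\,t^T\Sigma_Ft\big\}+o_P(1),\tag{S.7}$$
where
$$Z_{Fi}\equiv\{np_F\phi^0q(V_i)\}^{-1/2}\sum_{j:X_{ij}\in F}\{X_{Fij}-E(X_F\mid X\in F)\}\{Y_{ij}-B'(V_i)\}.$$
The standardized fourth moment of these responses is $O(m^{2-\alpha})=o(n)$. By Lyapunov's theorem, given the $V_i$, the $Z_{Fi}$ converge to independent $N(0,\Sigma_F)$ vectors.

The points $mf_0V_i$ converge to a unit-rate Poisson process $\{\Gamma_l\}$. Hence $M_N$ converges to $M$ with $J$ replaced by the sum of $\Gamma_l^{-\alpha}$ over $\Gamma_l\in[\varepsilon f_0,f_0/\varepsilon]$. As $\varepsilon\to0$ this increases to $\sum_l\Gamma_l^{-\alpha}$, which has the law of $J$ by Campbell's formula.

*The limit of $M_N$ in case (ii).* Define
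$$\widetilde M_N(a)\equiv\psi^0\sum_{V_i\in I,\,X_{ij}\in F}\{B(V_i+\delta a(X_{ij}))-B(V_i)-\delta a(X_{ij})Y_{ij}\},$$
so that $M_N(a)=\widetilde M_N(\kappa a)/\kappa$. Take finitely many affine functions $a_l\ge0$ on $F$ and weights $z_l\ge0$ with $\sum z_l\le1$, and put $a_*\equiv\sum z_la_l$. Integrating out the responses gives
$$E\exp\Big\{\sum z_l\widetilde M_N(a_l)\Big\}=\Big(E\big[1-p_F1(V\in I)\,E(1-e^{-\psi^0\Upsilon}\mid V,X\in F)\big]^n\Big)^m,$$
where
$$\Upsilon\equiv B(V+\delta a_*)-\sum z_lB(V+\delta a_l)-\Big(1-\sum z_l\Big)B(V).$$
We have $0\le\Upsilon\le C\min(\delta^{1/2},\delta^2V^{-3/2})$ and, by direct integration,
$$\int_0^\infty\Upsilon\,dV=\frac{2^{3/2}}3\,\delta^{3/2}\Big(\sum z_la_l^{3/2}-a_*^{3/2}\Big).$$
Now $n\delta^{1/2}\to0$ and $\delta=o(m^{-3/5})$. After the substitution $V=\delta v$, dominated convergence and the definition of $\delta$ show that
$$E\exp\Big\{\sum z_l\widetilde M_N(a_l)\Big\}\to\exp\Big\{\Psi(a_*)-\sum z_l\Psi(a_l)\Big\}=E\exp\Big\{\sum z_lM(a_l)\Big\}.$$

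Convergence of moment generating functions on an open set gives weak convergence of the exponentially tilted laws, and hence vague convergence of the laws themselves. The limit is a probability law, so $\widetilde M_N\to M$ in finite-dimensional distributions.

The calculation permits convergent sequences of $a_l$, so $M_N(a)=\widetilde M_N(a)+o_P(1)$. Applied to the complement of $I$ it gives the limit one. Thus removing the restriction $V_i\in I$ also changes $\widetilde M_N(a)$ by $o_P(1)$.

#### S.2.3.3 Elimination of the Random Effects

Call a sequence of variables *observable* if it differs by $o_P(1)$ from a function of the observed data. The function may depend on the true parameter. We show that $Z_1$, $Z_2$ and $M_N(a)$ are observable.

*The terms $Z_1$ and $Z_2$.* Each has the form $m^{-1/2}\sum_i\mathcal A_i(V_i)$, where $\mathcal A_i(v)$ is $n^{-1/2}$ times a sum over $j$ of smooth functions of $v$. Given $V_i$, the first derivatives of these functions at $V_i$ have mean zero. For $Z_1$ the derivative is $B'(\lambda)-Y$, and for $Z_2$ the claim follows from the definition of $\bar g$. The second derivatives are locally bounded by $C(1+Y)$.

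Let $\widehat V_i$ solve $E\{B'(v+D(X))\}=\bar Y_i$, with $\widehat V_i=1$ if there is no solution. Given $V_i$, this estimator is $\sqrt n$-consistent, so $\mathcal A_i(\widehat V_i)-\mathcal A_i(V_i)=o_P(1)$. As $\mathcal A_i(V_i)$ has bounded fourth moments, truncating $\mathcal A_i(\widehat V_i)$ shows that
$$E\operatorname{Var}\{\mathcal A_i(V_i)\mid\text{data}\}\to0.$$
By independence of the groups, this quantity equals $E\{Z_l-E(Z_l\mid\text{data})\}^2$, for $l=1,2$ respectively.

*The term $M_N$ in case (i).* Define $\check V_i\in(0,\infty]$ by
$$B'(\check V_i)=(np_F)^{-1}\sum_jY_{ij}1(X_{ij}\in F).$$
Given $V_i$, the right side has mean $B'(V_i)\propto V_i^{1-\alpha}$ and variance at most $C(1+V_i^{-\alpha})/n$. There are $O_P(1)$ groups with $V_i\le2/(\varepsilon m)$, and $1/\min_iV_i=O_P(m)$. Since $m^{2-\alpha}/n\to0$, Chebyshev's inequality gives $\check V_i/V_i\to1$ in probability, uniformly over these groups.

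Among the other groups, the expected number with $\check V_i\in I$ is at most
$$\frac{C_\varepsilon\, m}{n\,m^{2\alpha-2}}\,E\{1+V^{-\alpha};\,V>2/(\varepsilon m)\}=O(m^{2-\alpha}/n)\to0.$$
The limiting Poisson process has no points at $\varepsilon f_0$ or $f_0/\varepsilon$. Hence $\{i:\check V_i\in I\}=\{i:V_i\in I\}$ with probability tending to one.

For these groups, $\{B'(\check V_i)-B'(V_i)\}/q(V_i)^{1/2}=O_P(n^{-1/2})$, and the centred predictors in $Z_{Fi}$ sum to $O_P(n^{1/2})$. Substituting $\check V_i$ for $V_i$ throughout (S.7) therefore changes it by $o_P(1)$.

*The term $M_N$ in case (ii).* Here we show that the largest responses determine $M_N$. The Inverse Gaussian density is
$$p(y;v,\phi^0)=\Big(\frac{\psi^0}{2\pi y^3}\Big)^{1/2}\exp\big[\psi^0\{\sqrt{2v}-vy-1/(2y)\}\big]\le Cy^{-3/2}.$$
Using $\sqrt{2v}\le vy/2+1/y$ for $y\ge1$, we also get $\int p(y;v,\phi^0)f(v)\,dv\le Cy^{-5/2}$.

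Fix $\theta\in(0,1)$. Up to $o_P(1)$, $M_N(a)$ equals
$$-\psi^0\delta\sum_{X_{ij}\in F}a(X_{ij})Y_{ij}1(\delta Y_{ij}>\theta)+\psi^0\sum_{i,j}\varrho_{ij},$$
where
$$\varrho\equiv1(X\in F)\{B(V+\delta a)-B(V)-\delta aY1(\delta Y\le\theta)\}.$$
The first sum is a function of the data. The two density bounds give
$$E\varrho^2\le C\delta^2\log(1/\delta)+C\theta^{1/2}\delta^{3/2},\qquad|E(\varrho\mid V)|\le C\delta^{1/2},$$
and
$$E|E(\varrho\mid V)|\le E\{|B(V+\delta a)-B(V)-\delta aB'(V)|;X\in F\}+C\delta E(Y;\delta Y>\theta,X\in F)\le C\theta^{-1/2}\delta^{3/2}.$$
Therefore
$$\operatorname{Var}\Big(\sum_{i,j}\varrho_{ij}\Big)\le NE\varrho^2+mn^2E\{E(\varrho\mid V)^2\}\le C\theta^{1/2}+C\theta^{-1/2}n\delta^{1/2}+o(1).$$
If $\theta\to0$ slowly enough, the second sum is a constant plus $o_P(1)$. So $M_N(a)$ is observable.

#### S.2.3.4 Assembly

For fixed $\varepsilon$, (S.6) and the limits above show that $dQ/dP$ converges in distribution to a variable with mean one. It is therefore uniformly integrable. It is also observable, so truncated functions of the data approximate it in $L^1$. Consequently
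$$E\big|dQ/dP-E(dQ/dP\mid\text{data})\big|\to0.$$
The conditional expectation is $dQ^{\rm obs}/dP^{\rm obs}$, whereas $e^{L_N(u)}=dP_u^{\rm obs}/dP^{\rm obs}$. By (S.5),
$$\lim_{\varepsilon\to0}\limsup_{m,n}E\big|e^{L_N(u)}-dQ/dP\big|=0.$$
The limits in Section S.2.3.2 hold jointly with $Z_3$ for finitely many $u$, and they tend to $(L,Z_\gamma)$ as $\varepsilon\to0$. Lemma 2 follows. ∎

### S.2.4 Localization of the Estimator

*Uniform convergence.* The convergence in Lemma 2 holds in the uniform topology on each polytope $\mathcal C_b\equiv\{u\in\mathcal C:\|u\|_\infty\le b\}$. By Skorokhod's representation we may suppose that it is almost sure at all rational convex combinations of the vertices. The functions $L_N$ are concave and $L$ is continuous, so a fine triangulation gives the uniform lower bound.

Concave functions that converge on a dense set converge uniformly on compact subsets of the interior (Rockafellar, 1970, Theorem 10.8). The uniform upper bound then follows from
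$$L_N(u)\le\frac{L_N\{(1-\theta)u+\theta u_c\}-\theta L_N(u_c)}{1-\theta},$$
with $u_c$ an interior point and $\theta$ small.

*Consistency.* Let $(\widehat\xi,\widehat\gamma)$ be any estimator in the parameter set of model (1) whose likelihood is at least that of the true value. Write $\widehat\xi=\xi(\widehat u)$ and $\Delta^2\equiv N|\widehat\xi-\xi^0|_*^2$. Since $A$ is strongly convex on $\mathcal G$, Lemma 1(b) gives $L_N(\widehat u)\ge-O_P(1)-o_P(1)\Delta^2$. Lemma 1(a) then gives
$$L_N(\widehat u/2)\ge\Delta^2/C-O_P(1).\tag{S.8}$$

Fix a full-dimensional simplex $\mathcal S\subset\mathcal C$. By Lemma 2 and concavity, $L_N\ge-O_P(1)$ on $\mathcal S$. Hence $L_N\ge\Delta^2/(2C)-O_P(1)$ on $\frac12(\widehat u/2+\mathcal S)$, whose image in $\mathcal X$ has volume at least $N^{-C}$.

On the other hand, likelihood ratios have mean one, so
$$\int_{\mathcal X}\exp\{\ell(\xi,\gamma^0)-\ell(\xi^0,\gamma^0)\}\,d\xi=O_P(1).$$
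It follows that $\Delta^2=O_P(\log N)$. Thus $\widehat\xi\to\xi^0$ in probability, and $\widehat u\in\partial\mathcal C$ with probability tending to one.

*Tightness.* On $\partial\mathcal C$, the value $a(0)$ is a Lipschitz function of $(s,t)$. Therefore
$$\sup\{L(u):u\in\partial\mathcal C,\ \|u\|_\infty=b\}\to-\infty\quad\text{almost surely as }b\to\infty.$$
If $\|\widehat u/2\|_\infty>b$, the segment from $0$ to $\widehat u/2$ meets the set in this supremum. By concavity and (S.8), $L_N\ge-O_P(1)$ at the meeting point, with a bound free of $b$. Uniform convergence on $\mathcal C_b$ makes this arbitrarily improbable for large $b$. Hence $\widehat u=O_P(1)$, and Lemma 1(b) now gives $\sqrt m(\widehat\gamma-\gamma^0)=O_P(1)$.

### S.2.5 Final Steps

On compact subsets of $\partial\mathcal C\times\mathbb R^2$, the local log-likelihood ratio converges in distribution, in the uniform topology, to
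$$L(u)+\widetilde\gamma^TZ_\gamma-\tfrac12\widetilde\gamma^TA''(\gamma^0)\widetilde\gamma.\tag{S.9}$$
Each such subset eventually lies in the parameter set, because the true value is interior. The limit is continuous with a unique maximizer, and the estimators are tight. By the argmax theorem (van der Vaart & Wellner, 1996, Theorem 3.2.2), they converge jointly to the independent variables
$$\rho=Z_\psi/k''(\psi^0),\qquad s=\phi^0\Lambda_SZ_S,\qquad t=T,\qquad\widetilde\gamma=A''(\gamma^0)^{-1}Z_\gamma.$$

The claims for $\widehat\beta_F$ and $\widehat\beta_S$ follow from (S.4). The claim for $\widehat\phi$ follows from the delta method and $k''(\psi)=\phi^4\{2d'(\phi)/\phi+d''(\phi)\}$.

Both $\widehat\psi$ and $h(\widehat\beta)$ have error $o_P(m^{-1/2})$. With these two quantities held at their true values, $(\beta_0,\sigma^2)$ is a smooth reparametrization of $\gamma$, whose score is the centred version of $(U/\sigma^2,U^2/(2\sigma^4))$. The delta method gives the block $I_U^{-1}$, and Theorem 1 is proved.

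Section S.2.4 applies equally to the estimator restricted to $\beta_F=0$, for which $a=0$. In the difference between the unrestricted and restricted maxima of (S.9), every term cancels except $M$. Hence $\mathrm{LR}\xrightarrow{\mathcal D}2\max_tM(a_t)$. In case (i) this limit is $\|Z\|^2$, and Theorem 2 is proved. ∎

## References

Brascamp, H.J. & Lieb, E.H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, **22**, 366–389.

Hjort, N.L. & Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.

Le Cam, L. & Yang, G.L. (1988). On the preservation of local asymptotic normality under information loss. *The Annals of Statistics*, **16**, 483–520.

Menz, G. & Otto, F. (2013). Uniform logarithmic Sobolev inequalities for conservative spin systems with super-quadratic single-site potential. *The Annals of Probability*, **41**, 2182–2224.

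Rockafellar, R.T. (1970). *Convex Analysis.* Princeton: Princeton University Press.

van der Vaart, A.W. & Wellner, J.A. (1996). *Weak Convergence and Empirical Processes.* New York: Springer.
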